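# Running-time Complexity Bounds for Nonconvex Finite-sum and Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle complexity of finding stationary points of nonconvex finite sums is now known at every order of smoothness. However, oracle lower bounds say nothing about an algorithm that reads the data and the code of the loss, since such an algorithm knows the whole objective after one pass. We show that these algorithms are no faster. Assume the randomized strong exponential time hypothesis, indistinguishability obfuscation and injective pseudorandom generators. Then, for every $p\ge1$, finding an $\epsilon$-stationary point of an explicitly given, $p$-th order average-smooth sum of $n$ functions takes time $n^{(2p-1)/(2p)}\epsilon^{-(p+1)/p+o(1)}$. This holds even if arbitrary polynomial factors in the dimension and in the size of the loss are free. An implementable variant of the method of Zhou & Gu (2022) matches the bound for $p\le3$, and for every $p$ once $n\ge\epsilon^{-1/3}$. The same reduction shows that the $\epsilon^{-4}$ rate of stochastic gradient descent and the $\epsilon^{-3}$ rate of online variance reduction are optimal *in running time, among all randomized algorithms*. For individually smooth sums, we obtain the tight bound under a further hypothesis about Monte Carlo estimation.

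## 1. Introduction

Consider the problem of finding a point $\mathbf x$ with $\|\nabla f(\mathbf x)\|\le\epsilon$, where

$$f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad f_i(\mathbf x)=\ell(\mathbf x;a_i),\qquad \mathbf x\in\mathbb R^d. \tag{1.1}$$

Here $a_1,\dots,a_n$ are data items and $\ell$ is a smooth, possibly nonconvex loss. What is known about this problem falls into three groups.

- *Oracle upper bounds.* With $p$-th order derivatives, the TP-TE method of Zhou & Gu (2022) makes $\widetilde O(n^{(2p-1)/(2p)}\epsilon^{-(p+1)/p})$ oracle calls. For $p=1$ this is the rate of SPIDER (Fang et al., 2018). For $p>2$, Zhou and Gu left the implementation of a step open.
- *Oracle lower bounds.* Peng et al. (2026) and Wu et al. (2026) proved that this number of calls is optimal. The hard instance of Wu et al. stores a table with $n$ rows for every stage of a long chain. Its description is therefore at least as long as the lower bound, which does not exclude even a linear-time algorithm.
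- *Computational hardness.* Finding stationary points to exponentially small accuracy is complete for CLS or PLS (Fearnley et al., 2023; Hollender & Zampetakis, 2023). These results do not involve $n$.

In practice the data and the code of $\ell$ are available. An algorithm may compress the data, build a data structure, or batch its evaluations algebraically. None of the results above prevents it from turning the *product* of a power of $n$ and a power of $1/\epsilon$ into a *sum*. This leads to the question:

*Can an algorithm that sees the whole problem run polynomially faster than variance reduction?*

Under the assumptions in Section 3, the answer is no. Table 1 summarizes the results.

*Table 1.* Running times on explicit instances, up to $\epsilon^{o(1)}$ and polynomial factors in the size of one component. The cost $n$ of reading the data is omitted. All lower bounds also use Assumption 3.5.

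| Class | Lower bound (this paper) | Hypothesis | Attained by |
|---|---|---|---|
| Average-smooth, order $p$ | $n^{(2p-1)/(2p)}\epsilon^{-(p+1)/p}$ | SETH | Algorithm 1, if $p\le3$ or $n\ge\epsilon^{-1/3}$ |
| Individually smooth, order $p$ | $n^{(2p-1)/(2p)}\epsilon^{-(p+1)/p}$ | Assumption 3.8 | the same |
| Individually smooth, order $p$ | $n^{(p-1)/p}\epsilon^{-(p+1)/p}$ | SETH | – |
| Bounded variance | $\epsilon^{-4}$ | SETH | SGD (Ghadimi & Lan, 2013) |
| Bounded variance, Lipschitz $\nabla^2f$ | $\epsilon^{-7/2}$ | SETH | Cutkosky & Mehta (2020) |
| Bounded variance at all orders up to $p+1$ | $\epsilon^{-3}$ | SETH | SPIDER |

The proof has two main ingredients. The first is a path of $T$ labels in which each label is the average of $n$ noisy shares. Finding its endpoint solves a satisfiability problem with about $nT$ assignments. The second is an embedding of such a path in a smooth finite sum of dimension $T^{o(1)}$, with no spurious stationary points and no loss in the exponents.

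**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a tensor. $\mathbb E_i$ is the average over $i\in[n]$, and $\odot$ is the entrywise product. The order $p$ is a fixed constant. Algorithms are randomized and have random access to their input.

## 2. Related Work

**Oracle complexity.** Birgin et al. (2017) and Carmon et al. (2020) settled the case $n=1$. Emmenegger et al. (2022) gave the first high-order finite-sum lower bounds. Wu et al. (2026) obtained the tight bound for both individual and average smoothness, with unrestricted internal computation. Arjevani et al. (2020; 2023) proved the stochastic oracle bounds $\epsilon^{-4}$ and $\epsilon^{-3}$. Our sparse shares follow the idea of Arjevani et al. that progress is revealed with small probability. Our dense shares follow the weak hiding of Peng et al. (2026).

**Computational lower bounds.** Backurs et al. (2017) proved SETH-based bounds for kernel methods and for evaluating a batch gradient. Bitansky et al. (2015) built hard verifiable paths from obfuscation, and Hubáček & Yogev (2017) embedded such paths in continuous local search. We use the argument of Bitansky et al. to show that unreachable labels cannot be found. We also use the resampling technique of Canetti et al. (2015). Our symmetry argument is related to the reduction from search to permutation inversion by Nayak (2011). Periodic hard objectives appear in Hollender & Zampetakis (2023).

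**Implementing high-order steps.** Nesterov (2021) made third-order steps tractable for convex functions, and Anandkumar & Ge (2016) used large third derivatives to find descent directions. Ahmadi & Hall (2026) showed that approximating a critical point of a cubic is NP-hard. Our upper bound avoids that problem by accepting either descent or stationarity.

## 3. Preliminaries and Assumptions

**Definition 3.1.** An *explicit instance of size $S$* consists of a dimension $d\le S$, data $a_1,\dots,a_n\in\{0,1\}^S$, and a program of length at most $S$. Given $a_i$ and a vector $\mathbf x$ of $b$-bit numbers, the program returns $f_i(\mathbf x),\dots,\nabla^pf_i(\mathbf x)$ to accuracy $2^{-b}$ in time $Sb^3$. The algorithm receives the data and the program.

**Assumption 3.2.** Each $f_i$ is $C^{p+1}$, $f(\mathbf 0)-\inf f\le1$, and $\|\nabla^jf\|\le1$ everywhere for $2\le j\le p+1$.

We consider four classes of explicit instances satisfying Assumption 3.2. Each condition is required at every point.

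- $\mathcal F_p^{\rm avg}$: $\mathbb E_i\|\nabla^{p+1}f_i\|^2\le1$.
- $\mathcal F_p^{\rm ind}$: $\|\nabla^{p+1}f_i\|\le1$ for all $i$.
- $\mathcal F_p^{\rm var}$: $\mathbb E_i\|\nabla f_i-\nabla f\|^2\le1$.
- $\mathcal F_p^{\rm all}$: $\mathbb E_i\|\nabla^j f_i-\nabla^jf\|^2\le1$ for $1\le j\le p+1$.

**Definition 3.3.** The *time exponent* $\omega(\mathcal F,\kappa)$ is the infimum of all $\omega$ for which there are a constant $a$ and an algorithm with the following property. Given $\epsilon\in(0,1)$ and an instance in $\mathcal F$ with $n\le\epsilon^{-\kappa}$, it finds an $\epsilon$-stationary point with probability at least $2/3$ in time $O(S^a\epsilon^{-\omega})$.

**Assumption 3.4 (randomized SETH; Impagliazzo & Paturi, 2001).** For every $\delta>0$ there is a $k$ such that no randomized algorithm solves $k$-SAT on $w$ variables in time $O(2^{(1-\delta)w})$.

**Assumption 3.5.** There exist an injective length-doubling pseudorandom generator $\mathrm{PRG}$ and an indistinguishability obfuscator $i\mathcal O$, both secure against polynomial-size circuits.

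The obfuscator runs in polynomial time and preserves the function computed by a circuit. Obfuscations of two equivalent circuits of the same size are indistinguishable. Jain et al. (2021) construct $i\mathcal O$ from well-studied assumptions, and one-way permutations give the generator.

A generator also yields *puncturable* pseudorandom functions $F_{\mathsf k}$ (see Sahai & Waters, 2014). A key punctured at $z$ evaluates $F_{\mathsf k}$ at all other points, while $F_{\mathsf k}(z)$ remains pseudorandom given that key.

All our reductions start from the following problem.

**Definition 3.6 (coin problem).** Let $T$ and $\nu$ be powers of four. Define two distributions in one of two ways.

- *Sparse coins:* $\mathcal D_0$ is identically $0$. $\mathcal D_1$ equals $\nu$ with probability $1/\nu$, and $0$ otherwise.
- *Dense coins:* both take the values $\pm\sqrt\nu$. $\mathcal D_0$ has mean $0$ and $\mathcal D_1$ has mean $1$.

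The input is a circuit $C(t,r)$, where $0\le t<T$ and $r$ is a string of random bits. In the *null* case, $C(t,\cdot)$ has law $\mathcal D_0$ for all $t$. In the *planted* case, exactly one row $t^*$ has law $\mathcal D_1$ instead.

The problem is *hard* if the following holds for all fixed integers $\alpha\ge0,\beta\ge1$ and all $\delta>0$. On instances with $T=4^{\alpha w}$ and $\nu=4^{\beta w}$, no algorithm distinguishes the two cases in time $|C|^{O(1)}(T\nu)^{1-\delta}$.

**Lemma 3.7.** *Under Assumption 3.4, the sparse coin problem is hard.*

*Proof.* Valiant & Vazirani (1986) reduce satisfiability, with polynomial overhead and no new variables, to distinguishing circuits $\varphi$ with no solution from those with exactly one. Add $O(1)$ variables forced to zero, and split the variables into $(t,r)$ with $T$ and $\nu$ possible values. Then take $C(t,r)=\nu\,\varphi(t,r)$. □

**Assumption 3.8.** The dense coin problem is hard.

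This says that seeing the circuit does not help to find a slightly biased coin. It is not a standard hypothesis, and we use it only in Theorem 5.4(ii).

## 4. Warm-up: Attaining the Oracle Bound in Running Time

We first show that the oracle bound can be realized as a running time. Proofs are in Appendix A. Let $c_0=10^{-6}$.

**Lemma 4.1.** *Given a rational polynomial $q$ of degree at most three with $q(\mathbf 0)=0$, one can find in polynomial time a point $\|\mathbf h\|\le1$ with $q(\mathbf h)\le-c_0$ or $\|\nabla q(\mathbf h)\|\le1$.*

Algorithm 1 combines this lemma with the TP-TE estimator of Zhou & Gu (2022). We write the estimator in the residual form of Wu et al. (2026), who also verify candidates with a full gradient.

Let $\beta=c_0/32$. Let $R$ be the largest power of two with $R^p\le\beta\sqrt n\,\epsilon$ and $R\le1/\epsilon$. Let $J$ be the least positive integer for which $r=R/(nJ)$ satisfies $r^3\le\beta\epsilon$.

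**Algorithm 1.** Start at $\mathbf x=\mathbf 0$ and repeat the following epoch.

1. Let $P_i$ be the degree-$p$ Taylor polynomial of $f_i$ at the current point. Compute $P=\mathbb E_iP_i$ and set $\mathbf v\leftarrow\mathbf 0$.
2. Repeat $n$ times:
   - Set $\mathbf x'\leftarrow\mathbf x$.
   - Repeat $J$ times. Let $q(\mathbf h)$ be $\langle\mathbf v,\mathbf h\rangle$ plus the cubic Taylor polynomial of $P(\mathbf x+\mathbf h)-P(\mathbf x)$. Apply Lemma 4.1 to $2q(r\,\cdot)/(\epsilon r)$ and rescale its output to get $\|\mathbf h\|\le r$.
     - If $q(\mathbf h)\le-c_0\epsilon r/2$, set $\mathbf x\leftarrow\mathbf x+\mathbf h$.
     - Otherwise, return $\mathbf x+\mathbf h$ if $\|\nabla f(\mathbf x+\mathbf h)\|\le0.9\epsilon$, and end the epoch if not.
   - Sample $i\in[n]$ and set $\mathbf v\leftarrow\mathbf v+\nabla(f_i-P_i)(\mathbf x)-\nabla(f_i-P_i)(\mathbf x')$.

**Theorem 4.2.** *On $\mathcal F_p^{\rm avg}$, with probability at least $2/3$, Algorithm 1 returns an $\epsilon$-stationary point in time*

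$$\big(S\log(2n/\epsilon)\big)^{O(1)}\cdot\Big(n+n^{(2p-1)/(2p)}\epsilon^{-(p+1)/p}+\epsilon^{-4/3}\Big).$$

## 5. Running-time Lower Bounds

Fix an integer $K\ge2$, which will eventually be large. From now on, $\mathrm{poly}(x)$ denotes a bound $Cx^{C'}$ in which **$C$ may depend on $K$, but $C'$ does not**.

### 5.1. From Coins to Shared Lines

A designated field of each string $e\in\{0,1\}^m$ is its *time stamp* $t(e)$.

**Definition 5.1.** A *shared line* is a string $e_0$ together with a circuit $\Pi$. The circuit computes an acceptance predicate $\mathsf V(e)\in\{0,1\}$ and *shares* $\mathsf S_i(e)\in\mathbb Q^m$ for $i\in[n]$. The shares of a rejected string are zero. Write $\bar{\mathsf S}=\mathbb E_i\mathsf S_i$. The line is *$(T,\nu,\eta)$-good* if:

- it extends to accepted strings $e_0,\dots,e_T$ with $t(e_t)=t$ and $\|\bar{\mathsf S}(e_t)-e_{t+1}\|_\infty\le\eta$ for $t<T$;
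- $\|\bar{\mathsf S}(e)\|_\infty\le2$ and $\mathbb E_i\|\mathsf S_i(e)\|^2\le3m\nu$ for all $e$.

Following a good line by sampling costs about $T\nu$. Cryptography alone does not show that this work is needed, because $T\nu$ will be polynomial in the security parameter.

We therefore build two parallel lines, and let coin $t$ leak the second line into the shares at time $t$. A null coin leaks nothing. A planted coin makes the two continuations symmetric, so a solver cannot tell which endpoint the reduction expects.

**Lemma 5.2.** *Suppose Assumption 3.5 holds. Given a coin instance, put*

$$\lambda=|C|+\lceil(T\nu)^{1/(K-1)}\rceil,\qquad m=\lambda+\lceil\log_2(T+1)\rceil,\qquad n=\lceil\lambda\nu/\eta^2\rceil,$$

*where $1/\mathrm{poly}(\lambda)\le\eta\le1/4$. In time $\mathrm{poly}(\lambda)$ one can sample a shared line and two strings $e_T,e_T'$ with the following property. Let $\mathcal L$ be a list produced from the shared line by any algorithm whose running time is polynomial in $\lambda$, of any fixed degree.*

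1. *In the null case, with probability $1-o(1)$, the line is $(T,\nu,\eta)$-good with endpoint $e_T$, every accepted string in $\mathcal L$ is among $e_0,\dots,e_T$, and $e_T'\notin\mathcal L$. Every entry of every share is within $\sqrt\nu$ of $1/2$ for dense coins, and within $\nu$ for sparse coins.*
2. *In the planted case, $\Pr[e_T\in\mathcal L,\ e_T'\notin\mathcal L]\le1/2+o(1)$.*

### 5.2. From Shared Lines to Finite Sums

The usual hard chains have dimension at least $T$. They are useless here, because the factor $S^a$ would absorb the lower bound. Our objective instead reuses a small number of registers, arranged in $K$ levels of checkpoints and driven by one periodic clock variable.

**Lemma 5.3.** *Let $B=\lceil T^{1/(K-1)}\rceil$, and let $A\ge1$ be a power of two. Any shared line can be converted into an explicit instance with $a_i=i$. The size of the instance and the conversion time are $\mathrm{poly}(mB|\Pi|\log(2A))$. There is an $\eta=1/\mathrm{poly}(mB)$ such that the following hold whenever the line is $(T,\nu,\eta)$-good.*

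*(a) $f(\mathbf 0)-\inf f\le1$, and $\|\nabla^jf\|\le1/2$ for $2\le j\le p+1$.*

*(b) For each $\mathbf x$ there is a string $e$ such that, for all $i$ and $1\le j\le p+1$,*

$$\|\nabla^j(f_i-f)(\mathbf x)\|\le\frac{\|\mathsf S_i(e)-\bar{\mathsf S}(e)\|}{8\sqrt m}\cdot\frac1T\Big(\frac TA\Big)^{j/(p+1)}.$$

*(c) For some $\epsilon_0=(AT^p)^{-1/(p+1)}/\mathrm{poly}(mB)$, rescaling and rounding the coordinates of any $\epsilon_0$-stationary point gives a list containing an accepted string outside $\{e_0,\dots,e_{T-1}\}$.*

### 5.3. Main Results

Let

$$\omega_p(\kappa)=\frac{2p-1}{2p}\,\kappa+\frac{p+1}{p}.$$

This is the exponent of the oracle bound when $n=\epsilon^{-\kappa}$.

**Theorem 5.4.** *Suppose Assumption 3.5 holds. Let $p\ge1$ and $0<\kappa\le2(p+1)$.*

*(i) Under SETH, $\omega(\mathcal F_p^{\rm avg},\kappa)\ge\omega_p(\kappa)$.*

*(ii) Under Assumption 3.8, $\omega(\mathcal F_p^{\rm ind},\kappa)\ge\omega_p(\kappa)$.*

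*(iii) Under SETH, $\omega(\mathcal F_p^{\rm ind},\kappa)\ge\frac{p-1}{p}\kappa+\frac{p+1}p$ for $\kappa\le p+1$.*

*Equality holds in (i) and (ii) whenever $\omega_p(\kappa)\ge4/3$. In particular, it holds if $p\le3$ or $\kappa\ge1/3$.*

**Theorem 5.5.** *Under SETH and Assumption 3.5, for all $p\ge1$ and $\kappa\ge2$,*

$$\omega(\mathcal F_p^{\rm var},\kappa)\ge3+\frac1p,\qquad \omega(\mathcal F_p^{\rm all},\kappa)\ge3.$$

*Remark 5.6.* If $n>\epsilon^{-2(p+1)}$, the leading term in Theorem 4.2 is the cost $n$ of reading the data. The restriction on $\kappa$ therefore only removes the linear-time regime.

*Remark 5.7.* For $p=1$, the first bound of Theorem 5.5 is the rate of SGD. Thus no use of the source code, preprocessing or fast linear algebra improves the worst-case exponent of SGD. The second bound shows that bounded variance of arbitrarily many derivatives does not improve on $\epsilon^{-3}$.

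*Remark 5.8.* Some complexity assumption is needed for our instances, since they could be solved in time polynomial in $S$ if $\mathrm P=\mathrm{PSPACE}$. The hard losses contain obfuscated circuits, so the theorems do not exclude faster algorithms for particular losses.

## 6. Conclusion

Under SETH and standard cryptographic assumptions, the number of steps and the number of samples per step multiply in running time, as they do in oracle complexity. Consequently SGD, SPIDER and high-order variance reduction have optimal exponents among all randomized algorithms on the corresponding classes.

Two limitations remain. The tight bound for individual smoothness uses a nonstandard hypothesis. Also, the bounds proved here do not meet when $p\ge4$ and $n$ is so small that $\omega_p(\kappa)<4/3$.

## A. Proofs of Results in Section 4

### A.1. Proof of Lemma 4.1

Write $q(\mathbf h)=\langle\mathbf g,\mathbf h\rangle+\frac12\mathbf H[\mathbf h,\mathbf h]+\frac16\mathbf J[\mathbf h,\mathbf h,\mathbf h]$, and let $o$ be its odd part. If $\mathbf H+\mathbf I\not\succ0$, Gaussian elimination gives a unit vector $\mathbf u$ with $\mathbf H[\mathbf u,\mathbf u]\le-1$. One of $\pm\mathbf u$ then has $q\le-1/2$.

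Otherwise $\mathbf A=\mathbf H+2\mathbf I\succ\mathbf I$. Let $|\mathbf h|^2=\mathbf A[\mathbf h,\mathbf h]\ge\|\mathbf h\|^2$ and $\gamma=1/150$. For every $\mathbf h$,

$$\min_\pm q(\pm\mathbf h)\le\tfrac12|\mathbf h|^2-|o(\mathbf h)|.\tag{A.1}$$

**Case I: $|\mathbf A^{-1}\mathbf g|>\gamma$.** Scale $\mathbf A^{-1}\mathbf g$ to a vector $\mathbf u$ with $|\mathbf u|=\gamma/3$. Then $8o(\mathbf u/2)-o(\mathbf u)=3\langle\mathbf g,\mathbf u\rangle>\gamma^2$. So $|o|\ge\gamma^2/9$ at $\mathbf u$ or at $\mathbf u/2$, and (A.1) gives a value at most $-\gamma^2/18<-2c_0$.

**Case II: $|\mathbf A^{-1}\mathbf g|\le\gamma$.** Starting from $\mathbf h_0=\mathbf 0$, iterate

$$\mathbf h_{j+1}=-\mathbf A^{-1}\big(\mathbf g+\tfrac12\mathbf J[\mathbf h_j,\mathbf h_j]\big).$$

As long as $|\mathbf h_{j+1}-\mathbf h_j|\le\frac12|\mathbf h_j-\mathbf h_{j-1}|$, all iterates satisfy $|\mathbf h_j|\le2\gamma$. We have $\nabla q(\mathbf h_j)=\mathbf A(\mathbf h_j-\mathbf h_{j+1})-2\mathbf h_j$. We may therefore stop once $|\mathbf h_{j+1}-\mathbf h_j|\le\frac12\|\mathbf A\|_F^{-1/2}$, which takes $O(\log(2\|\mathbf A\|_F))$ iterations.

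Suppose the contraction first fails at step $j$. Let $\mathbf a,\mathbf b,\mathbf w$ be the $|\cdot|$-normalizations of $\mathbf h_j+\mathbf h_{j-1}$, $\mathbf h_j-\mathbf h_{j-1}$ and $\mathbf h_j-\mathbf h_{j+1}$. The identity

$$2\mathbf A(\mathbf h_j-\mathbf h_{j+1})=\mathbf J[\mathbf h_j+\mathbf h_{j-1},\mathbf h_j-\mathbf h_{j-1}]$$

gives $\mathbf J[\mathbf a,\mathbf b,\mathbf w]\ge1/(4\gamma)$. By polarization, one of the four vectors $\mathbf u=(\mathbf w\pm\mathbf a\pm\mathbf b)/3$ has $|\mathbf J[\mathbf u,\mathbf u,\mathbf u]|\ge1/(18\gamma)$. Since $|\mathbf u|\le1$, (A.1) gives a value at most $\frac12+\gamma-\frac1{108\gamma}<-\frac12$.

Every conclusion has a constant margin, and every difference used exceeds the stopping threshold. Polynomially many bits therefore suffice for the iterates and the normalizations. □

### A.2. Proof of Theorem 4.2

An epoch stays within distance $R$ of its starting point. On that ball, Taylor's formula and Minkowski's inequality give $\mathbb E_i\|\nabla^2(f_i-P_i)\|^2\le R^{2(p-1)}$.

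The errors $\mathbf v-\nabla(f-P)(\mathbf x')$ thus form a martingale with at most $n$ increments. Each has conditional second moment at most $(R^p/n)^2\le\beta^2\epsilon^2/n$. Let $\xi$ be the largest error norm in the epoch. Doob's inequality gives $\mathbb E\xi\le2\beta\epsilon$, conditionally on earlier epochs.

For $\|\mathbf h\|\le r$, the gradient of $f-P$ changes by at most $R^p/n\le\beta\epsilon$ between $\mathbf x'$ and $\mathbf x+\mathbf h$. The cubic expansion of $P$ is exact if $p\le3$. If $p\ge4$, then $\|\nabla^4P\|\le1+R^{p-3}$, so its gradient error is at most $(1+R^{p-3})r^3/6\le\beta\epsilon/3$. Hence

$$\|\nabla f(\mathbf x+\mathbf h)-\nabla q(\mathbf h)\|\le\xi+2\beta\epsilon\qquad\text{for }\|\mathbf h\|\le r.\tag{A.2}$$

By (A.2), each move changes $f$ by at most $-r(c_0\epsilon/4-\xi)$. When no move is made, $\|\nabla q(\mathbf h)\|\le\epsilon/2$, so a failed verification forces $\xi\ge\epsilon/4$. An epoch that does not return therefore changes $f$ by at most $-c_0\epsilon R/4+2\xi R$. An epoch that returns changes $f(\mathbf x)$ by at most $\xi R$.

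Let $\tau$ be the number of epochs, truncated at an arbitrary integer. Summing and taking expectations gives

$$-1\le-\frac{c_0\epsilon R}4(\mathbb E\tau-1)+4\beta\epsilon R\,\mathbb E\tau .$$

So $\mathbb E\tau\le2+8/(c_0\epsilon R)=O(1/(\epsilon R))$. An epoch uses $O(n)$ evaluations and at most $nJ\le n+R(\beta\epsilon)^{-1/3}$ calls to Lemma 4.1. The choice of $R$ and Markov's inequality give the stated count.

Within this many epochs, the iterates and $\nabla f$ are bounded by a polynomial in $n/\epsilon$. Evaluate derivatives to $O(\log(2nd/\epsilon))$ bits, and round each step toward zero to the same precision. The resulting errors fit within the slack of (A.2), of the decrease bound, and of the test at $0.9\epsilon$. □

## B. Proofs of Results in Section 5

### B.1. Proof of Lemma 5.2

The security parameter is $\lambda$, and $\approx$ denotes indistinguishability. All circuits below are padded to a common size $\mathrm{poly}(\lambda)$. For fixed $K$, both $T$ and $n$ are polynomial in $\lambda$.

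**Lemma B.1 (cf. Canetti et al., 2015).** *Suppose a circuit uses a random key $\mathsf k$ only in a subroutine $z\mapsto\mathsf{Samp}(z;F_{\mathsf k}(z))$, where $z$ ranges over a polynomial-size interval of integers. Suppose that, with uniform randomness, $\mathsf{Samp}(z;\cdot)$ and $\mathsf{Samp}'(z;\cdot)$ have the same law for every $z$. Then replacing $\mathsf{Samp}$ by $\mathsf{Samp}'$ gives an indistinguishable obfuscation, even given all constants other than $\mathsf k$.*

*Proof.* Hybrid $z$ uses $\mathsf{Samp}'$ with an independent key on points below $z$, and $\mathsf{Samp}$ elsewhere. To reach hybrid $z+1$, puncture both keys at $z$ and hardwire the output at $z$. This preserves the function. Next, generate that output with true randomness, using the security of the punctured key. Now switch samplers, which does not change the law, and undo the preceding two steps using the other key. There are polynomially many hybrids. □

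**Construction.** Choose $\sigma_{0,0},\sigma_{T,0},\sigma_{T,1}\in\{0,1\}^\lambda$ uniformly. For $0<t<T$, let $(\sigma_{t,0},\sigma_{t,1})=F_{\mathsf k'}(t)$. Write $e_{t,b}=(t,\sigma_{t,b})$, and let $\hat e=2e-\mathbf 1$ be the sign vector of a string. On input $(i,e)$ with $e=(t,\sigma)$, the circuit $\Pi$ acts as follows.

1. Reject if $t>T$. Test 0 asks whether $\sigma=\sigma_{t,0}$. Test 1 asks whether $t\ge1$ and $\sigma=\sigma_{t,1}$. Accept if exactly one test passes, and call that test $b$.
2. If $t=T$, output the share $\mathbf 0$.
3. Otherwise use the bits $F_{\mathsf k}(t,i)$ to draw $X,X'\in\mathbb Q^m$ with independent entries $X_j\sim\mathcal D_1$ and $X_j'\sim C(t,\cdot)$. Output
$$\mathsf S_i(e)=\tfrac12\big(\mathbf 1+X\odot\hat e_{t+1,b}+X'\odot\hat e_{t+1,1-b}\big).$$

The shared line is $(i\mathcal O(\Pi),e_{0,0})$. Put $e_t=e_{t,0}$ and $e_T'=e_{T,1}$.

**Null case: the line is good.** Consider the event that, for all $t$ and $j$,

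$$|\mathbb E_iX_j-1|\le\eta,\qquad|\mathbb E_iX_j'|\le\eta.\tag{B.1}$$

With true randomness it fails with probability $O(Tm\exp(-\lambda/3))$. This follows from the Chernoff bound for sparse coins and Hoeffding's bound for dense coins. The event can be tested in polynomial time, so it also has probability $1-o(1)$ with $F_{\mathsf k}$. For the same reason, with probability $1-o(1)$ we have $\sigma_{t,0}\ne\sigma_{t,1}$ for all $t\ge1$.

For sparse coins, $X_j^2=\nu X_j$ and $X_j'=0$. For dense coins, $X_j^2=X_j'^2=\nu$. Thus (B.1) bounds the mean square of each share entry by $\frac34(1+3\nu)\le3\nu$. The other conditions for goodness and the entrywise bounds are immediate.

**Null case: the second line is hidden.** Since $\mathcal D_0$ is symmetric, Lemma B.1 lets us replace $X'$ by $X'\odot\hat e_{t+1,1}$. Call the resulting circuit $\Pi_0$. When $b=0$, its output is $\frac12(\mathbf 1+X\odot\hat e_{t+1,0}+X')$, which does not involve the second line.

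Let $\Pi_\tau$ be $\Pi_0$ with test 1 disabled for $t\le\tau$. The function computed by $\Pi_{\tau-1}$ depends on $\sigma_{\tau,1}$ only through test 1 at time $\tau$. We pass to $\Pi_\tau$ in four steps.

1. Puncture $\mathsf k'$ at $\tau$, and hardwire $\sigma_{\tau,0}$ and $y=\mathrm{PRG}(\sigma_{\tau,1})$. Perform the test as $\mathrm{PRG}(\sigma)=y$. By injectivity, the function is unchanged.
2. Make $(\sigma_{\tau,0},\sigma_{\tau,1})$ uniform, and then make $y$ uniform.
3. Remove the test. This preserves the function unless $y$ is in the range of $\mathrm{PRG}$, which has probability $2^{-\lambda}$.
4. Restore $\sigma_{\tau,0}$ and the key.

For $\tau=T$, no puncturing is needed. Hence $i\mathcal O(\Pi)\approx i\mathcal O(\Pi_T)$ given $e_0$.

Starting from $e_0$, a distinguisher can follow the line in polynomial time by averaging all shares and rounding. By (B.1), this recovers $e_0,\dots,e_T$ with probability $1-o(1)$, for both $\Pi$ and $\Pi_T$. It can then test whether $\mathcal L$ contains any other accepted string. The circuit $\Pi_T$ accepts no other string, so this event has probability $o(1)$ for $\Pi$ as well. In particular, $e_T'\notin\mathcal L$ with probability $1-o(1)$.

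**Planted case.** At $t=t^*$, the vectors $X$ and $X'$ are independent and identically distributed. Lemma B.1 lets us exchange them there. The resulting circuit computes the same function as $\Pi$ with $\sigma_{t,0}$ and $\sigma_{t,1}$ exchanged for every $t>t^*$.

Apply Lemma B.1 again, now to the key $\mathsf k'$, to undo this exchange for $t^*<t<T$. What remains is $\Pi$ with only the two hardwired strings $\sigma_{T,0},\sigma_{T,1}$ exchanged. These strings are independent and uniform, so

$$(i\mathcal O(\Pi),e_0,e_T,e_T')\approx(i\mathcal O(\Pi),e_0,e_T',e_T).$$

The disjoint events $\{e_T\in\mathcal L,\ e_T'\notin\mathcal L\}$ and $\{e_T'\in\mathcal L,\ e_T\notin\mathcal L\}$ therefore have the same probability up to $o(1)$. □

### B.2. Proof of Lemma 5.3

Here poly means $\mathrm{poly}(mB)$. Put

$$M=8B,\qquad N=7M+3,\qquad E_k=(4B)^{k-K}\quad(0\le k\le K).$$

Then $T\le1/E_0\le8^KBT$ and $E_kN^{K-k}\le15^K$.

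We first describe a program on real registers, together with a reward that does not decrease as the program runs. We then turn its execution into a periodic smooth function.

**Step 1: cutoffs and registers.** Fix a nondecreasing, rational piecewise polynomial $s\in C^{p+1}$ with $s=0$ on $(-\infty,1/3]$ and $s=1$ on $[2/3,\infty)$. For $\mathbf u\in\mathbb R^m$, let $\bar{\mathbf u}$ be a nearest Boolean string. We say that $\mathbf u$ *holds* $\bar{\mathbf u}$ if $\|\mathbf u-\bar{\mathbf u}\|_\infty\le1/3$. For $0\le a\le M+1$, define

$$\chi_a(\mathbf u)=\prod_{j=1}^ms\big(a+1-3(M+2)\operatorname{dist}(u_j,\{0,1\})\big).$$

Each $\chi_a$ equals $1$ on Boolean strings, and

$$\chi_a(\mathbf u)>0\ \Longrightarrow\ \mathbf u\text{ holds }\bar{\mathbf u}\text{, and }\chi_{a'}(\mathbf u)=1\text{ for all }a'>a.\tag{B.2}$$

For any function $g$ on strings, $\chi_a(\mathbf u)g(\bar{\mathbf u})$ is $C^{p+1}$, with derivatives bounded by $\mathrm{poly}\cdot|g(\bar{\mathbf u})|$. Define

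$$\mathrm{cl}(\mathbf u)=\chi_{M+1}(\mathbf u)\bar{\mathbf u},\qquad O_{a,\Delta}(\mathbf u,\mathbf v)=\chi_1(\mathbf u)\chi_a(\mathbf v)\mathsf V(\bar{\mathbf v})\,\mathbb 1\{t(\bar{\mathbf v})=t(\bar{\mathbf u})+\Delta\}.$$

Level $k<K$ has an input register $\mathbf u_k$ and an output register $\mathbf v_k$ in $\mathbb R^m$. Its task is to advance $B^k$ steps along the line. Each level $0<k<K$ also has a log $\mathbf l_{k,1},\dots,\mathbf l_{k,M}$. Group the registers by the level that writes them:

$$\mathbf y_0=\mathbf v_0,\qquad\mathbf y_k=(\mathbf u_{k-1},\mathbf l_{k,1},\dots,\mathbf l_{k,M},\mathbf v_k)\ \ (0<k<K),\qquad\mathbf y_K=\mathbf u_{K-1}.$$

A state $\mathbf y$ is *clean* if every accepted string held by a register is among $e_0,\dots,e_{T-1}$. For $k<K$, put

$$\mathrm{In}_k=\chi_0(\mathbf u_k)\mathsf V(\bar{\mathbf u}_k),\qquad\mathrm{Out}_k=2\,\mathrm{In}_k\,O_{0,B^k}(\mathbf u_k,\mathbf v_k).$$

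**Step 2: the program.** The program of level $k$ is a sequence of *rewards*, which are functions of $\mathbf y$. For $k<K$ it runs from $\mathrm{In}_k$ to $\mathrm{Out}_k$. We use two kinds of links between consecutive rewards.

- An *assignment* $\mathbf b:=\phi$ links $\Phi$ to $\Phi'$. Here $\mathbf b$ is a register of $\mathbf y_k$, $\phi$ takes values in $[0,1]^m$, and neither $\Phi$ nor $\phi$ depends on $\mathbf b$. We require
$$\Phi'|_{\mathbf b=\phi}\ge\Phi\quad\text{at every clean state.}\tag{B.3}$$
- A *call* links $U+\frac\alpha{4B}\mathrm{In}_{k-1}$ to $U+\frac\alpha{4B}\mathrm{Out}_{k-1}$. Here $\alpha\in[0,1]$, and neither $U$ nor $\alpha$ depends on $\mathbf y_0,\dots,\mathbf y_{k-1}$.

*Level $0$.* Let $\mathsf S^*$ be any Boolean map with $\mathsf S^*(e_t)=e_{t+1}$ for $t<T$. The assignment $\mathbf v_0:=\mathsf S^*(\bar{\mathbf u}_0)$ links $\mathrm{In}_0$ to $\mathrm{Out}_0$. At a clean state it gives $\mathrm{Out}_0=2\,\mathrm{In}_0$, so (B.3) holds.

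*Level $K$.* With $\alpha=\chi_0(\mathbf u_{K-1})\mathbb 1\{\bar{\mathbf u}_{K-1}=e_0\}$, the rewards are

$$\tfrac1{4B},\qquad\tfrac\alpha{4B}\mathrm{In}_{K-1},\qquad\tfrac\alpha{4B}\mathrm{Out}_{K-1},\qquad0.$$

The first link is the assignment $\mathbf u_{K-1}:=e_0$, which satisfies (B.3) with equality. The second is a call. The last two rewards agree at clean states, because $B^{K-1}\ge T$.

*Levels $0<k<K$.* The level makes $M$ attempts. Each starts the level below from the most advanced log entry and records the result. Drop the index $k$ from the log, and write $o_{a,i}(\cdot)=O_{a,iB^{k-1}}(\mathbf u_k,\cdot)$. Define

$$I_{j,a}=\sum_{i=1}^Bs\Big(\sum_{r\le j}\sum_{i'=i}^Bo_{a,i'}(\mathbf l_r)\Big),\qquad\psi_j(x)=4B+4x-j+j\,s(x-B+1).$$

The quantity $I_{j,a}\in[0,B]$ measures the progress recorded in the first $j$ entries. We will use

$$\psi_j'\ge4,\qquad\psi_{j+1}\ge\psi_j-1,\qquad\psi_j(B)=8B,\qquad\psi_M\le0\text{ on }[0,B-1].$$

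Let $\pi(x)=s(2-4|x|)$. It equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Put

$$\Phi_j=\frac{\mathrm{In}_k}{4B}\psi_j(I_{j,j}),\qquad U_j=\frac{\mathrm{In}_k}{4B}\psi_{j+1}(I_{j,j+1}),\qquad\alpha_j=\mathrm{In}_k\sum_{i=0}^{B-1}\pi(I_{j,j+1}-i)\,o_{0,i}(\mathbf u_{k-1}).$$

Finally, let $\mathbf g_{j,0}=\mathrm{cl}(\mathbf u_k)$. For $i\ge1$, let $\mathbf g_{j,i}=s\big(\sum_{r\le j}o_{M+1,i}(\mathbf l_r)\bar{\mathbf l}_r\big)$, with $s$ applied entrywise.

We have $\Phi_0=\mathrm{In}_k$. Attempt $j=0,\dots,M-1$ consists of three links:

1. the assignment $\mathbf u_{k-1}:=\sum_{i<B}\pi(I_{j,j+1}-i)\,\mathbf g_{j,i}$, from $\Phi_j$ to $U_j+\frac{\alpha_j}{4B}\mathrm{In}_{k-1}$;
2. a call, leading to $U_j+\frac{\alpha_j}{4B}\mathrm{Out}_{k-1}$;
3. the assignment $\mathbf l_{j+1}:=\mathrm{cl}(\mathbf v_{k-1})$, leading to $\Phi_{j+1}$.

The final assignment $\mathbf v_k:=\mathbf g_{M,B}$ links $\Phi_M$ to $\mathrm{Out}_k$.

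**Lemma B.2.** *These assignments satisfy (B.3).*

*Proof.* If $\mathrm{In}_k=0$, all the rewards vanish. Otherwise $\mathbf u_k$ holds some $e_t$, and $\mathbf g_{j,0}=e_t$. At a clean state, accepted strings held by registers are determined by their time stamps. Together with (B.2), this gives, for $i\ge1$,

$$o_{a,i}(\mathbf l_r)>0\text{ for some }r\le j,\ a\le M\quad\Longrightarrow\quad\mathbf g_{j,i}=e_{t+iB^{k-1}}.\tag{B.4}$$

*Link 1.* Let $i^*$ be the largest $i\in[B]$ with $o_{j,i}(\mathbf l_r)>0$ for some $r\le j$, or $0$ if there is none. By (B.2), $I_{j,j}\le i^*\le I_{j,j+1}$. There are three cases.

- If $i^*=B$, then $\psi_{j+1}(I_{j,j+1})=8B\ge\psi_j(I_{j,j})$.
- If $I_{j,j+1}\ge i^*+\frac14$, then $\psi_{j+1}(I_{j,j+1})\ge\psi_{j+1}(i^*)+1\ge\psi_j(I_{j,j})$.
- Otherwise the assigned value is exactly $e_{t+i^*B^{k-1}}$. After the assignment, $\alpha_j\mathrm{In}_{k-1}=\mathrm{In}_k$. This extra unit suffices, since $\psi_{j+1}(I_{j,j+1})+1\ge\psi_j(I_{j,j})$.

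*Link 3.* Always $I_{j+1,j+1}\ge I_{j,j+1}$, which settles the case $\alpha_j\mathrm{Out}_{k-1}=0$. Otherwise there is an $i<B$ such that $I_{j,j+1}<i+\frac12$ and $\mathrm{cl}(\mathbf v_{k-1})=e_{t+(i+1)B^{k-1}}$. After the assignment, $I_{j+1,j+1}\ge i+1$. So $\psi_{j+1}$ gains at least $2$, while $\alpha_j\mathrm{Out}_{k-1}\le2\,\mathrm{In}_k$.

*Final link.* There is nothing to prove if $\Phi_M\le0$. Otherwise $I_{M,M}>B-1$, so some $o_{M,B}(\mathbf l_r)$ is positive. By (B.4), the assignment gives $\mathrm{Out}_k=2\,\mathrm{In}_k\ge\Phi_M$. □

**Step 3: a smooth function.** Let $h(x)=x^2+s(|x|-2)(9-x^2)$. It is even, nondecreasing in $|x|$, bounded by $9$, and equal to $x^2$ on $[-2,2]$. To an assignment at a level $k\ge1$, attach the penalty $D=\sum_jh(b_j-\phi_j)$.

At level $0$ we need a penalty that is *affine in the successor map*, so that it can be averaged. For any $\mathsf S:\{0,1\}^m\to\mathbb Q^m$, use

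$$D=\chi_1(\mathbf u_0)\mathsf V(\bar{\mathbf u}_0)\sum_j\Big[\big(1-\mathsf S(\bar{\mathbf u}_0)_j\big)h(v_{0,j})+\mathsf S(\bar{\mathbf u}_0)_j\,h(v_{0,j}-1)\Big].\tag{B.5}$$

When $\mathsf S=\mathsf S^*$, every penalty has the form $g\sum_jh(b_j-\phi_j)$, with $g\in[0,1]$ independent of $\mathbf b$. Moreover $g=1$ unless both linked rewards vanish.

Let $\Lambda=\mathrm{poly}\ge1$ bound the oscillation and the Lipschitz constant of every reward. Let $s_1$ be an integer bound on $s'$. Set

$$\zeta=\frac1{8B\cdot15^KNs_1},\qquad\mu_1=\frac\zeta{9m},\qquad\mu_2=\frac{\Lambda^2}{4\zeta},\qquad c=\frac{\zeta\mu_1}{2m\mu_2}.$$

Expand each assignment into three *ordinary slots*,

$$\Phi\ \to\ \Phi-\mu_1D\ \to\ \Phi-\mu_2D\ \to\ \Phi'.$$

A call takes one slot. The last link of level $K$ takes one ordinary slot. Pad levels $0$ and $K$ with constant ordinary slots, so that every level has $N$ slots.

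Define $H_k(\theta,\mathbf y)$ for $\theta\in[0,1]$ recursively. Divide $[0,1]$ into $N$ equal slots, and let $\tau\in[0,1]$ be the relative position in the current one. Set

$$H_k=\begin{cases}\Psi+s(\tau)(\Psi'-\Psi)&\text{in an ordinary slot }\Psi\to\Psi',\\[2pt] U+\frac\alpha{4B}H_{k-1}(\tau,\mathbf y)&\text{in a call.}\end{cases}$$

The pieces agree at slot boundaries and are constant in $\theta$ near them. So $H_k\in C^{p+1}$. Define

$$G[\mathsf S](\theta,\mathbf y)=-H_K(\theta,\mathbf y)-\frac\theta{4B}+\frac c2\sum_{k=0}^KE_k\|\mathbf y_k\|^2.$$

We have $H_K=\frac1{4B}$ near $\theta=0$ and $H_K=0$ near $\theta=1$. Therefore $G[\mathsf S]$ extends to a $C^{p+1}$ function of period $1$ in $\theta$.

At a given $\theta$, unwind the calls until an ordinary slot $\Psi\to\Psi'$ is reached, say at level $k$. Let $(U^{(l)},\alpha^{(l)})$ be the data of the call in progress at level $l>k$, and put $\bar\alpha_l=\prod_{l'>l}\alpha^{(l')}\in[0,1]$. Then

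$$H_K=\sum_{l>k}E_l\bar\alpha_lU^{(l)}+E_k\bar\alpha_k\big(\Psi+s(\tau)(\Psi'-\Psi)\big),\qquad\frac{d\tau}{d\theta}=N^{K-k+1}.\tag{B.6}$$

Neither the sum nor $\bar\alpha_k$ depends on $\mathbf y_k$.

**Lemma B.3.** *Let $G=G[\mathsf S^*]$ and let $\mathbf y$ be clean. If $\|\partial_{\mathbf y_k}G\|_\infty\le cE_k$ for all $k$, then $\partial_\theta G\le-1/(8B)$.*

*Proof.* By (B.6) and the choice of $\zeta$, it suffices to prove $\bar\alpha_k(\Psi'-\Psi)\ge-\zeta$. The difference is zero in the padding slots and in the last link of level $K$. It remains to treat the three slots of an assignment.

*First slot.* Here $\Psi'-\Psi=-\mu_1D\ge-9m\mu_1=-\zeta$.

*Second slot.* By (B.6), the hypothesis on the register $\mathbf b$ reads

$$|c\,b_j+w\,h'(b_j-\phi_j)|\le c\quad\text{for all }j,$$

for some $w\ge\bar\alpha_kg\mu_1$. If $|b_j|>1$, the two terms have the same sign and the first exceeds $c$ in absolute value. So $|b_j|\le1$. It follows that $|b_j-\phi_j|\le2$ and $w|b_j-\phi_j|\le c$. Thus $\bar\alpha_kD\le2mc/\mu_1$, and $\bar\alpha_k(\Psi'-\Psi)\ge-2mc\mu_2/\mu_1=-\zeta$.

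*Third slot.* Here $\Psi'-\Psi=\Phi'-\Phi+\mu_2D$. This is nonnegative if both rewards vanish, so assume $g=1$. Put $z=\min\{1,\|\mathbf b-\phi\|\}$. Then $D\ge z^2$, and (B.3) gives $\Phi'-\Phi\ge-\Lambda z$. Hence $\Psi'-\Psi\ge-\Lambda^2/(4\mu_2)=-\zeta$. □

**Step 4: the finite sum.** Let $\rho_k$ be $(AE_k)^{1/(p+1)}$, rounded up to a power of two. For a sufficiently large $Z=\mathrm{poly}$, define

$$f_i(x_\theta,\mathbf x_0,\dots,\mathbf x_K)=\frac1Z\,G[\mathsf S_i]\Big(\frac{x_\theta}{N^K\rho_0},\frac{\mathbf x_0}{\rho_0},\dots,\frac{\mathbf x_K}{\rho_K}\Big).$$

By (B.5), the average $f$ is given by the same formula with $\bar{\mathsf S}$. The map $\mathsf S^*$ is used only in the analysis.

The dimension is $O(KBm)$. By (B.6), evaluating $f_i$ and its derivatives takes $O(KB)$ calls to $\Pi$ and rational arithmetic on an expression of size and degree poly. This gives the claimed size and conversion time.

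*Parts (a) and (b).* A term of (B.6) with weight $E_l$ involves only registers of level at least $l-1$. Each such register has scale at least $\rho_l/(8B)$. The last term also involves $\tau$, and

$$\frac{d\tau}{dx_\theta}=\frac{N^{1-k}}{\rho_0}\le\frac{2N}{\rho_k}.$$

Each $\bar\alpha_l$ is a product of at most $K$ factors in $[0,1]$, so its derivatives in $\mathbf y$ up to order $p+1$ are bounded by poly. For $\mathsf S=\bar{\mathsf S}$ and $j\le p+1$, the $j$-th derivative in $\mathbf x$ of the term with weight $E_l$ is therefore at most

$$\mathrm{poly}\cdot E_l\rho_l^{-j}\le\mathrm{poly}\cdot E_l^{1-j/(p+1)}A^{-j/(p+1)}\le\mathrm{poly}.\tag{B.7}$$

The quadratic term obeys the same bound for $j\ge2$. It is nonnegative and vanishes at the origin, and the rest of $G[\bar{\mathsf S}]$ is bounded by poly. This proves (a).

The difference $G[\mathsf S_i]-G[\bar{\mathsf S}]$ comes only from (B.5). It has weight $E_0\le1/T$ and is linear in $\mathsf S_i(e)-\bar{\mathsf S}(e)$, where $e=\bar{\mathbf u}_0$. The middle bound of (B.7) then proves (b).

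*Part (c).* At a clean state, (B.5) and its derivatives vanish unless $\mathbf u_0$ holds some $e_t$ with $t<T$. In that case $\|\bar{\mathsf S}(e_t)-\mathsf S^*(e_t)\|_\infty\le\eta$. So replacing $\mathsf S^*$ by $\bar{\mathsf S}$ changes each register derivative by at most $\eta E_0\,\mathrm{poly}$. It changes $\partial_\theta G$ by at most $\eta E_0N^K\mathrm{poly}\le\eta\,\mathrm{poly}$.

For a small enough $\eta=1/\mathrm{poly}$, Lemma B.3 now shows that every clean state satisfies

$$|\partial_\theta G[\bar{\mathsf S}]|\ge\frac1{16B}\qquad\text{or}\qquad\|\partial_{\mathbf y_k}G[\bar{\mathsf S}]\|_\infty\ge\frac{cE_k}2\ \text{ for some }k.$$

We have $1/(N^K\rho_0)\ge15^{-K}E_0/\rho_0$ and $E_k/\rho_k\ge E_0/(2\rho_0)$. Hence every clean state has

$$\|\nabla f\|\ge\frac{E_0}{\rho_0\,\mathrm{poly}}\ge\frac{(AT^p)^{-1/(p+1)}}{\mathrm{poly}}.$$

Take $\epsilon_0$ to be half of this bound. An $\epsilon_0$-stationary point is not clean, so rounding its registers gives the required list. □

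### B.3. Proof of Theorems 5.4 and 5.5

The exponent $\omega(\mathcal F,\kappa)$ is nondecreasing in $\kappa$, and the claimed bounds are continuous. We may therefore take $\kappa$ rational in Theorem 5.4 and $\kappa=2$ in Theorem 5.5. Let $Y$ range over the powers of a suitable fixed power of four, so that the following parameters are powers of four.

| Claim | Coins | $\nu$ | $A$ | $T$ | $\log_Y(T\nu)$ |
|---|---|---|---|---|---|
| 5.4(i) | sparse | $Y^\kappa$ | $\sqrt\nu$ | $Y^{(p+1-\kappa/2)/p}$ | $\omega_p(\kappa)$ |
| 5.4(ii) | dense | $Y^\kappa$ | $\sqrt\nu$ | $Y^{(p+1-\kappa/2)/p}$ | $\omega_p(\kappa)$ |
| 5.4(iii) | sparse | $Y^\kappa$ | $\nu$ | $Y^{(p+1-\kappa)/p}$ | $\frac{p-1}p\kappa+\frac{p+1}p$ |
| 5.5, $\mathcal F_p^{\rm var}$ | sparse | $Y^2$ | $1$ | $Y^{(p+1)/p}$ | $3+\frac1p$ |
| 5.5, $\mathcal F_p^{\rm all}$ | sparse | $Y^2$ | $Y$ | $Y$ | $3$ |

In every row, $AT^p=Y^{p+1}$. Suppose a solver for the relevant class runs in time $O(S^a\epsilon^{-\omega})$, where $0\le\omega<\log_Y(T\nu)$. Then $Y^\omega=(T\nu)^{1-\delta}$ for some fixed $\delta>0$.

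Given a coin instance, apply Lemma 5.2 with the $\eta$ of Lemma 5.3, and then apply Lemma 5.3. This gives an instance with

$$S=\mathrm{poly}(\lambda),\qquad n\le\mathrm{poly}(\lambda)\,Y^\kappa,\qquad1/\epsilon_0\le\mathrm{poly}(\lambda)\,Y.$$

Choose $\epsilon=1/(\mathrm{poly}(\lambda)Y)$ so that $\epsilon\le\epsilon_0$ and $n\le\epsilon^{-\kappa}$. Run the solver up to its time bound, supplying the data $a_i=i$ on demand. Round its output to a list $\mathcal L$. Answer "null" exactly when $e_T\in\mathcal L$ and $e_T'\notin\mathcal L$.

**Null case.** With probability $1-o(1)$ the line is good. The first factor in Lemma 5.3(b) then has root mean square at most $\sqrt\nu/2$. For every $i$, it is at most $\sqrt\nu/2$ with dense coins and at most $\nu/2$ with sparse coins. The second factor equals:

- $1/A$ for $j=p+1$, in the first three rows;
- $1/Y$ for $j=1$, in the fourth row;
- $1/Y$ for every $j$, in the fifth row.

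Together with Lemma 5.3(a), this places the instance in the required class. By Lemma 5.3(c) and Lemma 5.2(1), we answer "null" with probability at least $2/3-o(1)$.

**Planted case.** For fixed $K$, the truncated solver runs in time polynomial in $\lambda$. By Lemma 5.2(2), we answer "null" with probability at most $1/2+o(1)$. This holds whether or not the instance belongs to the class.

A constant number of repetitions therefore decides the coin problem. The total time is

$$\mathrm{poly}(\lambda)\,Y^\omega=O\big(|C|^{C'}(T\nu)^{1-\delta+C'/(K-1)}\big),$$

where $C'$ does not depend on $K$. Taking $K>1+2C'/\delta$ contradicts Lemma 3.7 for sparse coins, and Assumption 3.8 for dense coins.

Finally, the equalities in Theorem 5.4 follow from Theorem 4.2, since $\mathcal F_p^{\rm ind}\subseteq\mathcal F_p^{\rm avg}$ and $\kappa\le\omega_p(\kappa)$ for $\kappa\le2(p+1)$. □
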